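# Improved Competitive Ratios for the Submodular Secretary Problem on Unit-Capacity Partition Matroids

Claude

*Autonomous unpublished manuscript*

## Abstract

In the submodular partition matroid secretary problem, the secretaries are divided into groups and arrive in random order. At most one secretary of each group may be hired, and the goal is to maximize a submodular function of the hired set. Feldman, Naor and Schwartz gave a 0.153-competitive greedy algorithm for monotone objectives. We strengthen their theorem in two directions.

First, we remove the monotonicity assumption. A variant of their algorithm is 0.29-competitive for every nonnegative submodular objective. The best previous ratio was 0.28121, and no algorithm can exceed 0.30022.

Second, for monotone objectives we go beyond the known ratio $1/e$ when the group sizes are given in advance. If these sizes are at most $d$, and $d$ is sufficiently large, then the optimal ratio is exactly the optimal success probability of the classical secretary problem with $d$ candidates. Our analysis also shows that the original algorithm, with its threshold set to $1/e$, is $1/e$-competitive for monotone objectives without knowing the sizes.

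## 1 Introduction

The classical secretary problem (CS) asks for the best of $d$ candidates, who are interviewed in random order and must be accepted or rejected on the spot. Among rules based on relative ranks, an optimal one skips some number $h$ of candidates and then accepts the first who beats all predecessors [7, 11, 17]. For $d\ge2$ its success probability is
$$v_d=\max_{1\le h<d}\ \frac hd\sum_{j=h}^{d-1}\frac1j=\frac1e+\frac{e-1}{2ed}+O(d^{-2}).$$

We study the *submodular partition matroid secretary* problem (SPMS). Here many instances of CS, one per group, run simultaneously and are linked by a submodular objective $f$. An algorithm is $\alpha$-competitive if, on every instance, the expected value of its output is at least $\alpha$ times the value of the best feasible set.

Feldman, Naor and Schwartz [9] gave the secretaries independent uniform arrival times and let each group apply the classical rule to the current marginal values. The difficulty in analyzing this rule is that a hire in one group lowers the marginal values in the others. If $f$ is monotone, the harm done to the optimal secretaries is paid for by the gain of the hire. Without monotonicity, a hire with almost no gain can destroy much of their value.

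We handle this by tracking the total *negative* marginal value of the secretaries outside the optimum. If this quantity is large, then many harmful secretaries are recognized and rejected. If it is still small at a later time, then the secretaries hired earlier have done little harm. Each case gives a linear inequality, and we combine the two with explicit weights.

### 1.1 Our Results

For nonnegative submodular objectives, not necessarily monotone, we obtain the ratio
$$\rho=\frac1e-\frac{35}{16e^2}+\frac{9}{2e^3}-\frac{5}{16e^4}>0.29015$$
with $O(n^2)$ value queries, where $n$ is the number of secretaries (Theorem 3.1). Feldman et al. [9] obtained $(1-\ln2)/2\approx0.153$ and required monotonicity.

The best previous ratio without monotonicity is 0.28121, due to Abdi, Banihashem, Hajiaghayi, Kintali and Mittal [1]. They also proved the upper bound $1/e-1/(2e^2)\approx0.3002$ for SPMS. Their algorithm works on every matroid, while ours is specific to SPMS. For this problem we close almost half of the gap, and our proof needs no computer assistance. The optimal ratio remains open.

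For monotone objectives, the ratio $1/e$ was obtained in [1], and it is optimal when groups may be arbitrarily large [6]. We show that if the group sizes are known and at most $d$, then the optimal ratio is exactly $v_d>1/e$ for every sufficiently large $d$ (Theorem 4.1). In this setting, therefore, monotone submodular objectives are no harder than linear ones.

The same proof shows that the algorithm of [9] is itself $1/e$-competitive once its threshold is changed to $1/e$ (Theorem 4.2). Here the ratio is known, and only the analysis of this algorithm is new.

Table 1: Competitive ratios for SPMS.

| Setting | Our Result | Previous Result | Upper Bound |
|---|---|---|---|
| Nonnegative $f$ | 0.29015 | 0.28121 [1] | 0.30022 [1] |
| Monotone $f$, known sizes at most $d$, large $d$ | $v_d$ | $1/e$ [1] | $v_d$ |
| Monotone $f$, the algorithm of [9] | $1/e$ | 0.153 [9] | $1/e$ [6] |

### 1.2 Related Work

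Submodular secretary problems were introduced by Bateni et al. [3] and Gupta et al. [12]. The latter gave a constant ratio for SPMS without monotonicity. Feldman and Zenklusen [10] reduced the submodular matroid secretary problem to the linear one, and Joyce [13] refined this approach. For linear objectives, $1/e$ is attainable on every matroid [2], and $v_n$ is attainable on known linear matroids with $n$ elements [2, 4]. We do not treat the cardinality and knapsack problems of [9]. See [1, 15, 16] for later work on them.

Several of our tools come from earlier work:

- Comparing an execution with one in which a group is deleted is taken from [9].
- The backward argument in Lemma 2.2 is that of Kesselheim et al. [14].
- A coin for the first arrival of a group, which caps the selection probabilities, is used in [10].
- The ideal process of Section 3 is essentially the purchase process of [1], specialized to partition matroids. That paper also combines linear inequalities between functions of time and splits values over thresholds.
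- Lemma 3.5 extends a sampling lemma of [5, 8].
- The upper bound in Theorem 4.1 is a standard Ramsey argument in the style of Moran et al. [18].

**Organization.** Section 2 sets up the notation and two basic lemmata. Section 3 treats nonnegative objectives, and Section 4 treats monotone ones. Appendix A contains a binomial estimate used in Section 4.

## 2 Preliminaries

An instance of SPMS consists of a set $\mathcal S$ of $n$ secretaries, a partition of $\mathcal S$ into groups $G_1,\dots,G_k$, and a submodular function $f:2^{\mathcal S}\to\mathbb R_{\ge0}$. A set is feasible if it contains at most one secretary of each group, and $OPT$ denotes a feasible set of maximum value. A secretary reveals its group on arrival. The algorithm may evaluate $f$ on sets of secretaries that have arrived.

As in [9], the arrival times are independent and uniform in $[0,1]$. An algorithm that knows $n$ can generate such times from a random order. We ignore the null event that two times coincide.

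We write $f_s(A)=f(A\cup\{s\})-f(A)$, $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$. The order $\succ_A$ ranks the secretaries by $f_s(A)$, with ties broken by a fixed order. Throughout the paper,
$$p=1/e,\qquad q(x)=p\ln(x/p),\qquad q'(x)=p/x.$$

**Lemma 2.1** (Feige et al. [8]). *If a random set $A\subseteq OPT$ contains each secretary of $OPT$ with probability $\alpha$, then $\mathbb E[f(A)]\ge\alpha f(OPT)$.*

Consider one group, and suppose that every time $x$ has a fixed total order $\succ_x$ on this group, piecewise constant in $x$. A secretary arriving at time $x$ is a *record* if, under $\succ_x$, it beats all earlier arrivals of its group.

**Lemma 2.2.** *Condition on the set of secretaries of the group that arrive before time $x$, and suppose that it has size $j\ge1$.*

*(a) For $0\le h\le j$, with probability $h/j$ none of the arrivals number $h+1,\dots,j$ is a record.*

*(b) If $x>p$, then with probability $p/x$ no record arrives during $(p,x)$.*

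*Proof.* Fix the $j$ arrival times, and reveal the identities of the secretaries from last to first. Whatever has been revealed so far, the $l$-th arrival is uniform among the $l$ remaining secretaries. It is therefore a record with probability $1/l$. This gives $\prod_{l=h+1}^j(1-1/l)=h/j$ for every choice of the times.

For (b), let $h$ be the number of these times that precede $p$. Its expectation is $jp/x$. □

The secretary of rank $r$ under $\succ_x$ arrives at time $x$ and is a record with density $(1-x)^{r-1}$, since the $r-1$ better secretaries must arrive later. Given this event, in a group of size $d$ the number of earlier arrivals is distributed as $\mathrm{Bin}(d-r,x)$.

In every process below, each group has its own independent randomness and affects the hired set at most once. Let $R_x$ be the set hired by time $x$. Let $R^i_x$ be the corresponding set in the execution with $G_i$ deleted and all other randomness unchanged. The execution $R^i$ is independent of the randomness of $G_i$, and $R_x=R^i_x$ until $G_i$ acts. After fixing the randomness of the other groups, we may therefore apply Lemma 2.2 to $G_i$ with the orders $\succ_{R^i_x}$.

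## 3 A 0.29-Competitive Algorithm for Non-Monotone SPMS

The following algorithm modifies that of [9] in two ways. It hires only secretaries of positive marginal value, and it tosses a coin when the first arrival of a group comes late.

**Non-Monotone SPMS Algorithm:**

1. Start with $R=\varnothing$ and all groups open. Hire nobody before time $p$.
2. When a secretary $s$ of an open group $G_i$ arrives at a time $x>p$, and $s\succ_R s'$ for all earlier $s'\in G_i$:
   - (a) Close $G_i$.
   - (b) If $s$ is the first arrival of $G_i$, *propose* it with probability $p/x$. If it is not the first, propose it with probability 1.
   - (c) If $s$ was proposed and $f_s(R)>0$, add $s$ to $R$.
3. Output $R$.

The output is feasible, and the algorithm makes $O(n^2)$ queries.

**Theorem 3.1.** *The above algorithm is $\rho$-competitive for SPMS with any nonnegative submodular objective, where $\rho>0.29015$ is the constant of Section 1.1.*

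### 3.1 Analysis of a Single Group

We first replace the algorithm by an *ideal process*. Independently for every group $G_i$, draw a time $\tau_i$ with density $p/x^2$ on $[p,1]$, and set $\tau_i=\infty$ with the remaining probability. Thus $\Pr[\tau_i>x]=p/x$ for $x\in[p,1]$.

Given $\tau_i=x$, draw a set $S_i\subseteq G_i$ that contains each secretary independently with probability $x$. We say that the members of $S_i$ are *offered* at time $x$. The $\succ_R$-maximum of $S_i$, if there is one, is proposed at time $x$. It is hired if its marginal value is positive. Every secretary is offered at time $x$ with density $q'(x)$, and hence by time $x$ with probability $q(x)$.

**Lemma 3.2.** *The algorithm and the ideal process have the same output distribution.*

*Proof.* Replace the groups by their ideal versions one at a time. When replacing $G_i$, fix the randomness of all other groups. The output is then determined by the time and identity of the proposal of $G_i$, if it makes one.

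Consider $x>p$ and the secretary of rank $r$ under $\succ_{R^i_x}$. In the algorithm, this secretary is proposed at time $x$ with density $(1-x)^{r-1}p/x$. The factor $p/x$ comes from Lemma 2.2(b) if there are earlier arrivals, and from the coin otherwise. In the ideal process the density is $(p/x^2)\cdot x(1-x)^{r-1}$, which is the same. □

For the rest of Section 3 we work with the ideal process. Adding a dummy secretary whose marginal value is always zero does not change its output. We may therefore assume that $OPT=\{o_1,\dots,o_k\}$ with $o_i\in G_i$.

Let $O_x$ be the set of secretaries of $OPT$ offered by time $x$, and let $N_x$ be the set of all other secretaries offered by time $x$. Define
$$Z^i_x=R^i_x\cup(O_x\setminus\{o_i\}).$$
These sets grow with $x$ and are independent of $(\tau_i,S_i)$. If $\tau_i>x$, then $Z^i_x=R_x\cup O_x$. The analysis tracks the two quantities
$$W(x)=\sum_i\mathbb E\big[f_{o_i}(Z^i_x)\big],$$
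$$H(x)=\sum_i\ \sum_{s\in G_i\setminus\{o_i\}}\mathbb E\Big[(1-x)\,f_s(Z^i_x)^-+x\,f_s(Z^i_x\cup\{o_i\})^-\Big]\ \ge 0.$$

The *gain* of a hire is its marginal value at the time it is hired. Let $g(x)$ be the expected gain per unit time at time $x$, so that
$$\mathbb E[f(R_1)]=f(\varnothing)+\int_p^1g(x)\,dx.$$
Let $\delta(x)$ be the part of $g(x)$ that comes from secretaries outside $OPT$.

**Lemma 3.3.** *For $x\in[p,1]$, $\ g(x)\ge q'(x)W(x)+(1-x)\delta(x)$.*

*Proof.* Condition on $\tau_i=x$, on the other groups, and on $S_i\setminus\{o_i\}$. Let $w=f_{o_i}(R^i_x)^+$. By submodularity, $w\ge f_{o_i}(Z^i_x)$. Let $g_i$ be the conditional expected gain of $G_i$, and let $\delta_i\ge0$ be its part from outside $OPT$.

If $o_i$ beats all of $S_i\setminus\{o_i\}$, then $g_i=xw+\delta_i$. Otherwise $g_i=\delta_i\ge w$. In both cases $g_i\ge xw+(1-x)\delta_i$. Take expectations, multiply by the density $p/x^2$, and sum over $i$. □

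For an offered secretary $s\in S_i\setminus\{o_i\}$ and a time $y\ge\tau_i$, define
$$m_s(y)=f_s\big(Z^i_y\cup(S_i\cap\{o_i\})\big),\qquad m_s=m_s(\tau_i).$$
By submodularity, $m_s(y)$ is non-increasing in $y$. If $s$ is hired, then $m_s^+$ is at most its gain.

**Lemma 3.4.** *For $p\le x\le y\le1$,*
$$\mathbb E\sum_{o_i\in O_x}f_{o_i}(Z^i_{\tau_i})=\int_p^xq'W,\qquad \mathbb E\sum_{s\in N_x}m_s^-=\int_p^xq'H,\qquad \mathbb E\sum_{s\in N_x}m_s(y)^-\le q(x)H(y).$$

*Proof.* A secretary of $G_i$ is offered at time $z$ with density $q'(z)$, independently of the sets $Z^i$. Given that $s\ne o_i$ is offered at time $z$, we have $o_i\in S_i$ with probability $z$. This proves both equalities.

For the same reason, the third expectation equals
$$\int_p^xq'(z)\sum_i\sum_{s\in G_i\setminus\{o_i\}}\mathbb E\Big[(1-z)f_s(Z^i_y)^-+z\,f_s(Z^i_y\cup\{o_i\})^-\Big]dz.$$
By submodularity the bracket is non-decreasing in $z$. Since $z\le y$, the double sum is at most $H(y)$. □

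### 3.2 Analysis of the Entire Output

We start by bounding the harm that a random set can do to a random subset of $OPT$.

**Lemma 3.5.** *Let $A\subseteq OPT$ and $N\subseteq\mathcal S\setminus OPT$ be random sets such that the pairs $(A\cap G_i,N\cap G_i)$, $i=1,\dots,k$, are independent. Suppose that for every $i$ and every $s\in G_i\setminus\{o_i\}$,*
$$\Pr[s\in N]\le\beta\qquad\text{and}\qquad\Pr[s\in N,\ o_i\in A]\le\beta\Pr[o_i\in A].$$
*Then every random set $T\subseteq N$, with arbitrary dependence on $A$ and $N$, satisfies $\mathbb E[f(A\cup T)]\ge(1-\beta)\,\mathbb E[f(A)]$.*

*Proof.* For $X\subseteq OPT$ and $Y\subseteq\mathcal S\setminus OPT$, let $F(X,Y)=\min_{Y'\subseteq Y}f(X\cup Y')$. This function is nonnegative and non-increasing in $Y$. It is also submodular as a function of $X\cup Y$. To see this, apply the submodular inequality of $f$ to two minimizers, whose union and intersection are admissible in the corresponding minima.

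Enumerate $\mathcal S\setminus OPT$ as $s_1,s_2,\dots$, let $E_j=\{s_1,\dots,s_j\}$, and put
$$\Delta_j(X)=F(X,E_{j-1})-F(X,E_j).$$
Each $\Delta_j$ is nonnegative and, by submodularity, non-decreasing in $X$. By telescoping, $\sum_j\Delta_j(X)\le f(X)$. Adding the members of $N$ in the order of the enumeration gives
$$f(A\cup T)\ge F(A,N)\ge f(A)-\sum_j\mathbf 1[s_j\in N]\,\Delta_j(A).$$

Suppose that $s_j\in G_i$, and condition on $A\setminus\{o_i\}$. Then $\Delta_j(A)=a+b\cdot\mathbf 1[o_i\in A]$ for constants $a,b\ge0$. The hypotheses therefore give $\mathbb E[\mathbf 1[s_j\in N]\Delta_j(A)]\le\beta\,\mathbb E[\Delta_j(A)]$. Summing over $j$ proves the lemma. □

Fix a time $x$. Let $T$ be any set with $R_x\setminus OPT\subseteq T\subseteq N_x$, and let $C$ be any subset of $\{o_i:\tau_i>x\}$. Then
$$f(O_x\cup T\cup C)\le f(\varnothing)+\sum_{o_i\in O_x}f_{o_i}(Z^i_{\tau_i})+\sum_{s\in T}m_s+\sum_{o_i\in C}f_{o_i}(Z^i_x).\tag{1}$$
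Indeed, insert $O_x\cup T$ group by group in increasing order of $\tau_i$, starting each group with $o_i$ if it was offered. Insert $C$ last. When a secretary is inserted, the current set contains the set in the corresponding term of (1), so submodularity applies.

Define
$$B(x)=f(\varnothing)+\int_p^x\big(q'W+\delta-q'H\big).$$
The next two lemmata are the two inequalities described in the introduction.

**Lemma 3.6.** *For $x\in[p,1]$,*
$$B(x)+q'(x)W(x)\ge\big(1-q(x)\big)\big(q(x)+q'(x)\big)f(OPT).$$

*Proof.* Apply (1) with $C=\{o_i:\tau_i>x\}$, and let $T$ consist of those $s\in N_x$ that were hired or have $m_s<0$. Then
$$\sum_{s\in T}m_s=\sum_{s\in R_x\setminus OPT}m_s^+-\sum_{s\in N_x}m_s^-.$$
The first sum on the right has expectation at most $\int_p^x\delta$. By Lemma 3.4 and $\Pr[\tau_i>x]=q'(x)$, the right side of (1) has expectation at most $B(x)+q'(x)W(x)$.

For the left side we use Lemma 3.5 with $A=O_x\cup C$, $N=N_x$ and $\beta=q(x)$. The independence assumption holds, and $\Pr[s\in N]=q(x)$. Moreover, $\Pr[o_i\in A]=q(x)+q'(x)$. This expression decreases on $[p,1]$, so it is at least $2p$.

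If $s\in G_i\setminus\{o_i\}$ belongs to $N$, then $o_i\in A$ exactly when $o_i\in S_i$. Since $q'$ is decreasing,
$$\Pr[s\in N,\ o_i\in A]=\int_p^xz\,q'(z)\,dz\le\frac{p+x}{2}\,q(x)\le2p\,q(x),$$
where the last step uses $3p>1$. Thus Lemma 3.5 applies, and Lemma 2.1 completes the proof. □

**Lemma 3.7.** *For $p\le x\le y\le1$,*
$$B(x)+\big(q(y)-q(x)\big)W(x)\ge q(y)f(OPT)-q(x)H(y).$$

*Proof.* Apply (1) with $T=R_x\setminus OPT$ and $C=O_y\setminus O_x$. To bound its left side from below, insert the members of $T$ into $O_y$ in the order in which they were hired. When $s\in G_i$ is inserted, the current set is contained in $Z^i_y\cup(S_i\cap\{o_i\})$. Hence $f(O_y\cup T)\ge f(O_y)+\sum_{s\in T}m_s(y)$, and
$$f(O_y)\le f(\varnothing)+\sum_{o_i\in O_x}f_{o_i}(Z^i_{\tau_i})+\sum_{o_i\in C}f_{o_i}(Z^i_x)+\sum_{s\in T}\big(m_s-m_s(y)\big).$$

Every $s\in N_x$ satisfies $m_s(y)^-\ge m_s^-$. The last sum is therefore at most
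$$\sum_{s\in T}m_s^++\sum_{s\in N_x}\big(m_s(y)^--m_s^-\big).$$
The event $o_i\in C$ has probability $q(y)-q(x)$ and is independent of $Z^i_x$. Taking expectations and using Lemmata 2.1 and 3.4 proves the claim. □

We apply Lemma 3.7 with one value of $y$ for each $x$. For $x\in[p,1]$, put
$$\ell=\ln(1/x),\qquad y(x)=xe^{\ell^2/2},\qquad\lambda(x)=\frac{x\ell^2}{2},\qquad\eta(x)=\frac{1-x}{1-\lambda(x)}.$$
Since $0\le\ell\le1$, the function $y$ is increasing, $x\le y\le1$, and $1-x\le\eta\le1$. Furthermore, $q(x)=p(1-\ell)$, and
$$q(y)=p\Big(1-\ell+\frac{\ell^2}{2}\Big)=q(x)+\lambda q'(x),\qquad\frac{d}{dx}\,q(y(x))=\frac{q(x)}x.\tag{2}$$

**Observation 3.8.** $x\,\eta(x)\le1-y(x)$.

*Proof.* Let $z=1-x\le2/3$. From $\ell\le2\sinh(\ell/2)=z/\sqrt x$ we get $\lambda\le z^2/2$. Since $e^u-1\le4u/3$ for $u\in[0,1/2]$, we also have $y-x\le4\lambda/3\le2z^2/3$. Therefore
$$(1-y)(1-\lambda)\ge z\Big(1-\frac{2z}3-\frac{z^2}2\Big)\ge z(1-z)=x(1-x).\qquad\square$$

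*Proof of Theorem 3.1.* We may assume that $f(OPT)=1$. Add $1-\eta$ times the inequality of Lemma 3.6 to $\eta$ times the inequality of Lemma 3.7 with $y=y(x)$. Using (2), $1-\eta+\eta\lambda=x$ and $xq'(x)=p$, we obtain
$$B(x)+x\,q'(x)W(x)\ge\big(1-q(x)\big)\big(q(x)+p\big)+\eta\,q(x)\,q(y)-\eta\,q(x)H(y).\tag{3}$$

Integrate (3) over $[p,1]$. By the definition of $B$ and Lemma 3.3, the integral of the left side is
$$(1-p)f(\varnothing)+\int_p^1\big[q'W+(1-x)\delta-(1-x)q'H\big]dx\ \le\ \mathbb E[f(R_1)]-\int_p^1(1-x)q'H\,dx.$$
By Observation 3.8, the substitution $z=y(x)$, and $H\ge0$,
$$\int_p^1\eta\,q(x)H(y)\,dx\le\int_p^1(1-y)H(y)\frac{q(x)}x\,dx\le\int_p^1(1-z)H(z)q'(z)\,dz.$$
The terms containing $H$ may thus be dropped from both sides. As $\eta\ge1-x$, we are left with
$$\mathbb E[f(R_1)]\ge\int_p^1(1-q)(q+p)\,dx+\int_p^1(1-x)\,q(x)\,q(y(x))\,dx.$$

Since $\int_p^1q=p^2$ and $\int_p^1q^2=p^2(1-2p)$, the first integral equals $p-p^2+p^3$. The second equals
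$$p^2\int_0^1\big(e^{-\ell}-e^{-2\ell}\big)\Big(1-2\ell+\frac{3\ell^2}2-\frac{\ell^3}2\Big)d\ell=p^2\Big[\Big(\frac{7p}2-1\Big)-\Big(\frac3{16}+\frac{5p^2}{16}\Big)\Big].$$
Their sum is $p-\frac{35}{16}p^2+\frac92p^3-\frac5{16}p^4=\rho$. □

## 4 The Monotone Problem with Known Group Sizes

In this section $f$ is monotone. Suppose that the group sizes are known in advance and are at most $d$. Let $h$ attain the maximum in the definition of $v_d$.

**Known-Sizes SPMS Algorithm$(d)$:**

1. Pad every group to size $d$ with dummy secretaries of marginal value zero. Give them independent uniform arrival times.
2. Start with $R=\varnothing$. Add an arriving $s\in G_i$ to $R$ if:
   - (a) at least $h$ secretaries of $G_i$ arrived before $s$,
   - (b) $R\cap G_i=\varnothing$, and
   - (c) $s\succ_R s'$ for all earlier $s'\in G_i$.
3. Output $R$ without the dummies.

**Theorem 4.1.** *There is an absolute constant $d_0$ such that the following holds for every $d\ge d_0$. For monotone SPMS with known group sizes at most $d$, the above algorithm is $v_d$-competitive, and no algorithm has a larger ratio.*

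If we omit the padding and replace condition (a) by "$s$ arrives after time $t$", we get the algorithm of [9], which was analyzed there with $t=1/2$.

**Theorem 4.2.** *With $t=1/e$, the algorithm of [9] is $1/e$-competitive for monotone SPMS, with no assumption on the group sizes.*

By monotonicity, we may assume that $OPT$ contains a secretary $o_i$ of every group. Let $\tau_i$ now be the time at which $G_i$ hires, or $\infty$ if it does not. Given the arrival times of the other groups, let $c_r(x)$ be the density with which $G_i$ hires, at time $x$, its secretary of rank $r$ under $\succ_{R^i_x}$. The following lemma reduces both guarantees to statements about a single group.

**Lemma 4.3.** *Let $c:[0,1]\to\mathbb R_{\ge0}$ be integrable. Let $M:[0,1]\to[0,1]$ be continuous and non-increasing, with $M(1)=0$. Suppose that for every group, all arrival times of the other groups, every $x\in(0,1)$ and every rank $r$,*
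$$M(0)-M(x)\Pr[\tau_i>x]\le\int_0^xc,\tag{4}$$
$$c_r(x)+\big(1-M(x)\big)\sum_{j<r}c_j(x)\ge c(x).\tag{5}$$
*Then $\mathbb E[f(R_1)]\ge M(0)f(OPT)$.*

*Proof.* Let $w_i(x)=f_{o_i}(R^i_x)$, which is nonnegative and non-increasing. Let $g_i$ be the gain of $G_i$. Set $\delta_i=g_i$ if $G_i$ hires a secretary other than $o_i$, and $\delta_i=0$ otherwise. For every $x$,
$$f(OPT)\le f(R_x)+\sum_if_{o_i}(R_x)\le f(\varnothing)+\sum_i\Big(w_i(\min\{x,\tau_i\})+\delta_i\,\mathbf 1[\tau_i\le x]\Big).$$
For the second inequality, write $f(R_x)$ as $f(\varnothing)$ plus the gains up to time $x$. If $o_i\in R_x$, then its gain is $w_i(\tau_i)$ and its marginal value is zero. Otherwise its marginal value is at most $w_i(\min\{x,\tau_i\})$.

Integrate against the measure $-dM$, and set $M(\infty)=0$. This gives
$$M(0)f(OPT)\le f(\varnothing)+\sum_i\Big(\int_0^1w_i(\min\{x,\tau_i\})\,(-dM(x))+M(\tau_i)\delta_i\Big).\tag{6}$$

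Fix $i$ and the arrival times of the other groups, so that $w_i$ is fixed. We claim that
$$\mathbb E\int_0^1w_i(\min\{x,\tau_i\})\,(-dM(x))\ \le\ \int_0^1w_i\,c\ \le\ \mathbb E\big[g_i-M(\tau_i)\delta_i\big].$$
The first inequality is linear in $w_i$. By splitting $w_i$ into its level sets, it suffices to check it for the indicator of an interval $[0,z)$, and there it is (4) at $z$.

For the second inequality, let $r$ be the rank of $o_i$ at time $x$. Hiring $o_i$ at time $x$ contributes $w_i(x)$ to the right side. Hiring a better secretary contributes at least $(1-M(x))w_i(x)$, and any other hire contributes a nonnegative amount. Thus the inequality follows from (5).

By the claim, the right side of (6) has expectation at most $f(\varnothing)+\sum_i\mathbb E[g_i]=\mathbb E[f(R_1)]$. □

*Proof of Theorem 4.2.* For $x\le p$, let $c(x)=0$ and $M(x)=p$. Both conditions are immediate in this range. For $x>p$, let $c(x)=p/x$ and $M(x)=x\ln(1/x)$.

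For $x>p$, Lemma 2.2(b) gives $\Pr[\tau_i>x]\ge p/x$ and $c_r(x)\ge(p/x)(1-x)^{r-1}$. The left side of (4) is thus at most $p-p\ln(1/x)=q(x)=\int_0^xc$. Condition (5) follows from $1-M(x)\ge x$ and the identity
$$(1-x)^{r-1}+x\sum_{j<r}(1-x)^{j-1}=1.\qquad\square$$

*Proof of Theorem 4.1.* For $J\sim\mathrm{Bin}(u,x)$, let $\varphi(u)=\sum_{j\ge h}(h/j)\Pr[J=j]$. Let $\alpha_j=1$ for $j\le h$, and $\alpha_j=h/j$ for $j>h$. Lemma 2.2(a) gives
$$c_r(x)=(1-x)^{r-1}\varphi(d-r),\qquad\sigma(x):=\Pr[\tau_i>x]=\mathbb E[\alpha_I],\quad\text{where } I\sim\mathrm{Bin}(d,x).$$
These quantities do not depend on the other groups, and they are the same as in CS. Set
$$c=c_1,\qquad M(x)=\frac1{\sigma(x)}\int_x^1c_1.$$
Then $M(0)=v_d$, $M(1)=0$, and (4) holds with equality.

We next check that $M$ is non-increasing. In CS, $M(x)$ is the probability of success given that nobody was hired by time $x$. If $j$ candidates have arrived by then, this probability is $V(\max\{j,h\})$, where
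$$V(j)=\frac jd\sum_{l=j}^{d-1}\frac1l.$$
The differences of $V$ decrease and $V$ is maximized at $h$, so $V(\max\{j,h\})$ is non-increasing in $j$. The conditional law of $j$ is proportional to $\alpha_j\binom dj\big(x/(1-x)\big)^j$, and it increases stochastically with $x$. Hence $M$ is non-increasing.

Appendix A proves (5) for all sufficiently large $d$. Lemma 4.3 then gives the ratio $v_d$.

For the upper bound, take one group of $d$ secretaries and a linear objective. The weights are $K^a$ for $d$ distinct positive integers $a$, assigned to the secretaries uniformly at random. After averaging over identities and coins, an algorithm is described by its probabilities of hiring the $j$-th arrival, given the first $j$ weights and that it has not yet hired.

Color each $j$-element set of positive integers by these $j!$ probabilities, one for each relative order, rounded down to multiples of $\varepsilon$. Applying Ramsey's theorem for $j=1,\dots,d$ yields $d$ integers on which the rounded probabilities depend only on relative ranks. On this instance the algorithm can be coupled with a rank-based rule so that they differ with probability at most $d\varepsilon$. Its ratio is therefore at most $v_d+d\varepsilon+1/K$. Let $\varepsilon\to0$ and $K\to\infty$. □

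## A Proof of Condition (5) for Large $d$

We use the notation of the proof of Theorem 4.1. Both $h/d$ and $v_d$ tend to $1/e$ [11]. We may therefore assume that $d/3\le h\le0.38d$ and $M(x)\le v_d\le0.4$.

Fix $x\in(0,1)$. Let $m=\lfloor d/10\rfloor$ and $D_r=c_{r+1}-Mc_r$. Condition (5) says that $\sum_{j<r}D_j\ge0$ for every $r\le d$. Since $D_r\ge-c_r$, it suffices to prove
$$D_r\ge0\ \text{ for all } r\le m,\qquad\text{and}\qquad D_1\ge\sum_{r>m}c_r.\tag{7}$$
All estimates below are uniform in $x$.

**Case $x\le1/2$.** Put $u=d-r$. Then
$$c_r=\sum_{j\ge h}\frac hj\binom uj x^j(1-x)^{d-1-j}.$$
If $c_r>0$, let $J'$ be distributed proportionally to the terms of this sum. The identity $\binom{u-1}j=(1-j/u)\binom uj$ gives
$$c_{r+1}/c_r=1-\mathbb E[J']/u.$$
As $J'\ge h\ge d/3$, we have $c_{r+1}\le2c_r/3$, and this also holds when $c_r=0$. Hence $\sum_{r>m}c_r\le3(2/3)^mc_1$.

By comparing likelihood ratios, $J'$ is stochastically dominated by $\mathrm{Bin}(u,1/2)$ conditioned on being at least $h$. For $r\le m$ we have $h\le0.43u$, so the probability of the conditioning event tends to 1. Thus $\mathbb E[J']\le0.55u$ for large $d$, and $D_r\ge0.05c_r$. This proves (7).

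**Case $x>1/2$.** Let $z=1-x$ and $P_u=\Pr[\mathrm{Bin}(u,x)\ge h]$. The same binomial identity gives
$$\varphi(u)=z\,\varphi(u-1)+\frac huP_u.\tag{8}$$
Since $\int_x^1c_1\le\sigma(x)-\sigma(1)$ and $\sigma(1)=h/d$, we have $1-M\ge h/(d\sigma)$, where $\sigma=\sigma(x)$. With $u=d-r$, it follows from (8) that
$$D_r=(1-M)c_r-(c_r-c_{r+1})\ge z^{r-1}\frac{h}{ud\sigma}\big(u\varphi(u)-d\sigma\big).\tag{9}$$

For $u\ge0.8d$ and $j<h$, the function $(1-z)^jz^{u-j-1}$ increases on $[0,1/2]$. Therefore, by the Chernoff bound,
$$1-P_u\le2z\Pr[\mathrm{Bin}(u,1/2)<h]\le z\,e^{-\Omega(d)}.$$
Also $z^m\le z\,2^{1-m}$. Unrolling (8) for $m$ steps now shows that, for $d-m\le u\le d$,
$$u\varphi(u)=h\sum_{l=0}^{m-1}\frac{u}{u-l}\,z^l\ \pm\ z\,e^{-\Omega(d)}.$$
Since $\sigma=\varphi(d)+1-P_d$, the same estimate with $u=d$ holds for $d\sigma$.

Every term of the sum is non-increasing in $u$. Keeping only the difference of the terms with $l=1$, we find that for $1\le r\le m$ and large $d$,
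$$u\varphi(u)-d\sigma\ge\frac{hz}{(d-1)(d-2)}-z\,e^{-\Omega(d)}\ge\frac z{4d}.$$
By (9), $D_r\ge z^r/(12d^2)$ for all $r\le m$. Finally,
$$\sum_{r>m}c_r\le\sum_{r>m}z^{r-1}\le z\,2^{2-m},$$
which is at most $D_1$ for large $d$. This proves (7). □
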